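# The Exact Order of the Mixing Time of Collapsed Gibbs Sampling in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Dirichlet allocation (LDA) is commonly fitted by collapsed Gibbs sampling. However, the number of updates that this sampler needs has not been determined, because the posterior concentrates on a whole set of matrix factorizations. In this paper, we determine the order of the mixing time in the corpus size $n$, for almost every true distribution, when the number of topics is correct or too large by one. From a warm start, up to relabeling, and apart from certain ties, the order is $n^{2+\lambda^*-\lambda}$. Here $\lambda$ is the learning coefficient and $\lambda^*$ is a mountain-pass value of the local learning coefficient. If there is no pass, mixing takes exponential time. With two topics, the order is $n^2$ even from the worst initial state. With three topics, mixing is exponentially slow with positive probability, but one surplus topic makes it polynomial, with an exponent that has a phase transition in the Dirichlet parameter.

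## 1. Introduction

Latent Dirichlet allocation (LDA) [4] describes each document of a corpus as a mixture of topics, and each topic as a distribution over words. Its standard sampling algorithm is the collapsed Gibbs sampler [7], which integrates out the parameters and repeatedly resamples the topic of one word. The user must decide how long to run it.

The theory of this question is limited. Jonasson [9] studied two topics, two documents, two distinct words and one particular table of frequencies. He proved that $O(n^2\log n)$ updates suffice from all initial states outside a set of small posterior probability. He expected a similar bound for more documents and larger vocabularies, provided that every word is frequent in every document, but noted that the computation might be intractable. He also found a particular corpus with exponentially slow mixing [10]. Related mean-field chains, including variants of LDA, are studied in [11, 12]. For mixture models, the time scale $n^2$ appears in a scaling limit under the prior [3]. For Langevin dynamics, mixing near a smooth manifold of optima is studied in [15]. To our knowledge, the order of the mixing time on corpora generated by LDA itself has remained open.

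The difficulty is that LDA is not identifiable. Its optimal parameters form a set of positive dimension, which has corners and can be disconnected [16]. With a surplus topic, this set also has singularities. In singular learning theory [19], the posterior mass near such a set is governed by learning coefficients. Aoyagi and Watanabe [2] computed the learning coefficient of matrix factorization. Hayashi [8] computed that of LDA, for positive bounded priors, by centering the stochastic matrices and reducing to an unconstrained product. We use this kind of reduction, but must also keep track of the boundary and of how the pieces of the optimal set meet.

In this paper, we show that differences of local learning coefficients give the exact mixing exponent. For corpora generated by two topics, this confirms Jonasson's expectation for every fixed vocabulary and number of documents. We also remove his logarithm and his restriction on the initial state, and prove a matching lower bound.

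Section 2 describes the framework. Section 3 states the Main Theorem, and Section 4 applies it to two and three topics. Section 5 discusses the results. The proofs are in the Appendices.

## 2. Framework of Gibbs Sampling and its Theory

Let $M\ge2$ be the vocabulary size, $N\ge2$ the number of documents and $H\ge 2$ the number of topics. Write $\Delta_M$ for the probability simplex in $\mathbb R^M$. The columns $a_k\in\Delta_M$ of $A=(a_{ik})$ have the symmetric prior $\mathrm{Dir}(\beta)$. The columns of $B=(b_{kj})$ lie in $\Delta_H$ and have the prior $\mathrm{Dir}(\alpha)$. All columns are independent, and $\alpha,\beta>0$ are arbitrary.

A corpus consists of $n$ tokens. Token $\nu$ is the word $i_\nu$ in the document $j_\nu$. Let $P_n$ be the $M\times N$ table of their relative frequencies. The posterior of the topic assignment $z\in\{1,\dots,H\}^n$ is
$$\pi(z)\propto \mathbb E\prod_{\nu=1}^n a_{i_\nu z_\nu}b_{z_\nu j_\nu}.$$

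**Definition 2.1 (Sampler and Mixing Time).** The collapsed Gibbs sampler $K$ chooses $\nu$ uniformly and resamples $z_\nu$ from $\pi(\cdot\mid z_{-\nu})$. Call a set, function or distribution *invariant* if permuting the topic labels leaves it unchanged. Let $\tau_n(\Lambda)$ be the least $t$ such that
$$\|\pi_0K^t-\pi\|_{TV}\le 1/4$$
for every invariant distribution $\pi_0\le\Lambda\pi$.

Thus $\tau_n(\Lambda)$ is the warm-start mixing time of the unlabeled assignment, and $\tau_n(\infty)$ is its worst-case mixing time.

It is useful to treat words and documents symmetrically. Introduce an independent $\rho\sim\mathrm{Dir}(H\alpha)$ in $\Delta_N$, and put
$$w_k=\sum_j\rho_jb_{kj},\qquad d_{jk}=\rho_jb_{kj}/w_k.$$
The array $(\rho_jb_{kj})$ is $\mathrm{Dir}(\alpha)$. Hence $w\sim\mathrm{Dir}(N\alpha)$, the columns of $D=(d_{jk})$ are $\mathrm{Dir}(\alpha)$, and all are independent. Let $\varphi$ be this prior on
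$$\theta=(w,A,D)\in\Theta=\Delta_H\times\Delta_M^H\times\Delta_N^H,$$
and define
$$\Psi_{ijk}=w_ka_{ik}d_{jk},\qquad \Phi=\sum_k\Psi_{\cdot\cdot k}=A\,\mathrm{diag}(w)D^\top .$$

The factors $\rho_{j_\nu}$ do not depend on $z$, so $\pi$ is the $z$-marginal of the joint posterior proportional to $\varphi(d\theta)\prod_\nu\Psi_{i_\nu j_\nu z_\nu}$. Its $\theta$-marginal is
$$\mu(d\theta)\propto e^{-n\ell_n(\theta)}\varphi(d\theta),\qquad \ell_n=\mathrm{KL}(P_n\|\Phi).$$
Given $\theta$, the tokens are independent, and a token $(i,j)$ has topic $k$ with probability $\Psi_{ijk}/\Phi_{ij}$.

## 3. Main Theorem

Let $(A_0,B_0)$ be a positive true parameter with $H_0\ge2$ topics. Let $\rho^0\in\Delta_N$ be fixed positive proportions of the document lengths. The true table is $P_{ij}=\rho^0_j(A_0B_0)_{ij}$. We assume that
$$|P_n-P|\le R/\sqrt n \tag{1}$$
for a constant $R$. A corpus drawn from the model satisfies (1) with probability $1-O(R^{-2})$.

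Throughout, $n$ is large and all other quantities are fixed. The symbols $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. Put
$$r=\min(H_0,M,N),\qquad p=r(M+N-r)-1.$$
We consider two cases.

- **Case (I).** $H=H_0$, or $H>H_0\ge\min(M,N)$.
- **Case (II).** $H=H_0+1$, $H_0<\min(M,N)$, and the numbers $e_1=M-r$, $e_2=N-r$, $e_3=N\alpha$ are distinct.

**Definition 3.1 (Sheets).** The set of optimal parameters is $F=\Phi^{-1}(P)$. In Case (II), when $P$ has rank $r$, it is the union of the three *sheets*
$$F_1=F\cap\{\operatorname{rank}A=r\},\quad F_2=F\cap\{\operatorname{rank}D=r\},\quad F_3=F\cap\{\min_kw_k=0\}.$$

**Definition 3.2 (Learning Coefficient and Pass Value).** For $\theta\in F$, put
$$\lambda(\theta)=\frac p2\ \text{ in Case (I)},\qquad \lambda(\theta)=\frac{p+\min\{e_l:\theta\in F_l\}}2\ \text{ in Case (II)}.$$
Let $\lambda=\min_F\lambda(\theta)$. Let $\lambda^*$ be the least $t\ge\lambda$ such that all minimizers of $\lambda(\cdot)$ lie in one connected component of $\{\theta\in F:\lambda(\theta)\le t\}$ modulo labels. If there is no such $t$, put $\lambda^*=\infty$.

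Equation (4) below shows that $\lambda(\theta)$ is the local learning coefficient. For $\alpha=\beta=1$, the number $\lambda-(N-1)/2$ is the value found in [8]; the shift comes from the auxiliary parameter $\rho$.

**Theorem 3.1 (Main Theorem).** *In Cases (I) and (II), for Lebesgue almost every $(A_0,B_0)$, there is a constant $\Lambda_0$ such that the following holds for every fixed finite $\Lambda\ge\Lambda_0$, uniformly over corpora satisfying (1).*

1. *If $\lambda^*<\infty$, then $\tau_n(\Lambda)\asymp n^{2+\lambda^*-\lambda}$.*
2. *If $\lambda^*=\infty$, then $\tau_n(\Lambda)\ge e^{cn}$.*

*In particular, in Case (I), the order is $n^2$ if $F$ is connected modulo labels, and mixing takes exponential time otherwise.*

*Sketch of Proof.* The Efron–Stein and Cramér–Rao inequalities transfer a Poincaré inequality for $\mu$ to the sampler, at the cost of a factor $n^2$. Near $F$, a change of variables writes the error $\Phi-P$ as a regular part plus a product of at most three factors, and straightens the boundary at the same time. The posterior is then covered by product boxes. The lightest box needed to connect the heaviest ones has mass of order $n^{\lambda-\lambda^*}$. This gives the upper bound, and a function of the topic counts gives the matching lower bound. ∎

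## 4. Two and Three Topics

For two topics, no warm start is needed.

**Theorem 4.1.** *Let $H=H_0=2$. For all $M,N\ge2$, all $\alpha,\beta>0$ and almost every $(A_0,B_0)$,*
$$\tau_n(\infty)\asymp n^2$$
*under (1). If $M=N=2$, this holds for every positive table of rank two, including the table of [9].*

For three topics, all three kinds of behavior occur. Call a truth with $H_0=3$ *slow* if its set of three-topic optimal parameters is disconnected modulo labels, and *fast* otherwise.

**Theorem 4.2.** *Let $H_0=3$, $M,N\ge3$ and $d=\min(M,N)-3$. Both fast and slow truths have positive Lebesgue measure. For almost every truth and every sufficiently large fixed $\Lambda$, the order of $\tau_n(\Lambda)$ under (1) is as follows. For $H=4$ we assume Case (II).*

| Sampler | Fast truth | Slow truth |
|---|---|---|
| $H=3$ | $n^2$ | at least $e^{cn}$ |
| $H=4,\ N\alpha>d$ | $n^2$ | $n^2$ |
| $H=4,\ N\alpha<d$ | $n^2$ | $n^{2+(d-N\alpha)/2}$ |

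## 5. Discussion and Conclusion

We have determined the order of the mixing time of the collapsed Gibbs sampler when the number of topics is correct or too large by one. The factor $n^2$, which is $n$ sweeps through the corpus, is the time needed to diffuse along the optimal set. The factor $n^{\lambda^*-\lambda}$ is the price of crossing a region that fits the data equally well but has less prior volume.

Theorem 4.2 shows that a correctly specified model can mix exponentially slowly, and that one surplus topic can repair this. It also shows a conflict between estimation and computation. A small $\alpha$ empties the surplus topic, as in overfitted mixtures [18]. The sampler must then refill that topic to move between factorizations. For example, with $M=1000$, $N=100$ and a slow truth, the exponent is $2$ for $\alpha=1$ and $45.5$ for $\alpha=0.1$.

Our constants depend on $M,N,H$, the priors and the truth, so the results concern long documents and are not uniform in the dimension. We have not treated ties among the $e_l$, or two or more surplus topics when $H_0<\min(M,N)$. These are left for future work.

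## Appendix A. Proof of Main Theorem

First, we relate the sampler to $\mu$. Second, we derive a normal form near $F$. Third, we prove the upper bound. Lastly, we prove the lower bounds.

### A.1. From assignments to parameters

Expectations are taken under the joint posterior. For a function $f(z)$, put
$$\mathcal E(f)=\frac1n\sum_\nu\mathbb E\operatorname{Var}(f\mid z_{-\nu}),\qquad g(\theta)=\mathbb E[f\mid\theta],\qquad J=n\,\mathbb E\operatorname{Var}(f\mid\theta).$$
Here $\mathcal E$ is the Dirichlet form of $K$. Since $K$ is an average of orthogonal projections, its spectrum lies in $[0,1]$. Hence, for the stationary chain $(Z_t)$,
$$\mathbb Ef^2-\mathbb E(Kf)^2\ge\mathcal E(f),\qquad \mathbb E(f(Z_t)-f(Z_0))^2\le2t\,\mathcal E(f). \tag{2}$$

An *entry* is a coordinate of one of the simplex factors of $\Theta$. For a vector field $Y$, let $Yg$ be the derivative of $g$ along $Y$, and put
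$$\|Y\|^2=\sum_{ij}P_{n,ij}\operatorname{Var}_k(Y\log\Psi_{ijk}),$$
where $k$ has probability $\Psi_{ijk}/\Phi_{ij}$.

**Lemma A.1.** *We have $J\le n^2\mathcal E(f)$ and $(Yg)^2\le n\|Y\|^2\operatorname{Var}(f\mid\theta)$. Where $\Phi$ is bounded below, $\|Y\|^2\le C\sum_s(Ys)^2/s$, the sum being over all entries.*

*Proof.* The Efron–Stein inequality, applied given $\theta$, yields
$$\mathbb E\operatorname{Var}(f\mid\theta)\le\sum_\nu\mathbb E\operatorname{Var}(f\mid z_{-\nu},\theta)\le n\mathcal E(f).$$
The last step is the usual comparison for collapsing [13]. Next, $Yg$ is the conditional covariance of $f$ and $\sum_\nu Y\log\Psi_{i_\nu j_\nu z_\nu}$. This sum has conditional variance $n\|Y\|^2$, so Cauchy–Schwarz gives the second claim. Finally, $\Psi_{ijk}$ is a product of three entries, each at most one. Thus $\Psi_{ijk}(Y\log\Psi_{ijk})^2\le3\sum_s(Ys)^2/s$. ∎

### A.2. Normal form

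Let $\mathcal M$ be the $p$-dimensional manifold of rank-$r$ matrices whose entries sum to one. For almost every truth, $P\in\mathcal M$ and no $r\times r$ minor of $P$ vanishes.

In Case (I), $\Phi$ maps a neighborhood of $F$ into $\mathcal M$. Let $q$ be local coordinates of $\mathcal M$ centered at $P$. We also write $q$ for $q\circ\Phi$, so that $|\Phi-P|\asymp|q|$.

In Case (II), let $\mathsf S$ be the Schur complement of the leading $r\times r$ block of a table. Complete it to coordinates $(q,\mathsf S)$ on tables near $P$, centered at $P$. This is the splitting into a regular part and a residual product used in [2, 8]. Define
$$\xi_1=(\det A_{\{1,\dots,r,i\}})_{i>r},\qquad \xi_2=(\det D_{\{1,\dots,r,j\}})_{j>r},\qquad \xi_3=\min_kw_k,$$
where the subscripts select rows. Then $F_l=F\cap\{\xi_l=0\}$. Each entry of a Schur complement is a ratio of minors, so
$$\mathsf S(\Phi)=\frac{w_1\cdots w_H}{\det(\Phi_{ij})_{i,j\le r}}\;\xi_1\xi_2^\top .$$
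At most one weight vanishes at any point of $F$. Therefore, near $F$,
$$|\Phi-P|\asymp|q|+|\xi_1||\xi_2||\xi_3|. \tag{3}$$

**Lemma A.2.** *For almost every $(A_0,B_0)$, the following functions have linearly independent differentials at every $\theta\in F$: the components of $q$, the entries that vanish at $\theta$, and, in Case (II), the components of each of $\xi_1,\xi_2$ that is zero at $\theta$.*

*Proof.* Consider points at which $\Phi$ has rank $r$ and no vanishing $r\times r$ minor. We first prove independence without $q$. The factors $w,A,D$ can be treated separately, and the only case needing proof, up to symmetry, is $\xi_1=0$.

In that case $A$ has the same column space $\mathcal L$ as $\Phi$. Let $\kappa$ span $\ker A$. Up to an isomorphism, $d\xi_1$ sends $\dot A$ to the class of $\dot A\kappa$ in $\mathbb R^M/\mathcal L$. This map is onto even when the columns of $\dot A$ must sum to zero, because $\mathcal L$ contains a vector with nonzero sum.

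Its kernel contains all $\dot A$ with columns in $\mathcal L$. Any $r$ coordinates are independent on $\mathcal L$, so $a_k$ has at most $r-1$ zeros. These coordinates and the coordinate sum are independent on $\mathcal L$, since only the sum is nonzero at $a_k$. Hence the vanishing entries can be varied arbitrarily within $\ker d\xi_1$. This proves independence without $q$.

Now partition these points according to which entries vanish and, in Case (II), which of $\xi_1,\xi_2$ are zero. By the above, the finitely many parts are manifolds. By Sard's theorem, almost every $P\in\mathcal M$ is a regular value of $\Phi$ on each part. This is the asserted independence.

The map $(\rho^0,A_0,B_0)\mapsto P\in\mathcal M$ is a submersion wherever both matrices have full rank. So the exceptional parameters form a null set. Rescaling the columns of a table lifts to a diffeomorphism of $\Theta$ that preserves the parts. Thus being exceptional does not depend on $\rho^0$, and the conclusion holds for every fixed $\rho^0$. ∎

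By the inverse function theorem, every $\theta\in F$ has arbitrarily small neighborhoods, called *charts*, with coordinates
$$(q,(\xi_l)_{l\in I},v),\qquad I=\{l:\theta\in F_l\}.$$
In Case (I) there are no $\xi_l$. Every entry that vanishes at $\theta$ is a coordinate. A chart is a product of intervals $[0,\varepsilon)$ for those entries and of balls of radius $\varepsilon$ for the other coordinates. We take it so small that it meets only the sheets through its center.

On a chart $O$, the prior density is comparable to $\prod s^{\gamma_s-1}$, where $s$ runs over the vanishing entries and $\gamma_s$ is the corresponding Dirichlet parameter. So the factor $\{|\xi_l|\le t\}$ has measure proportional to $t^{e_l}$. Since the $e_l$ are distinct, (3) gives
$$\varphi(O\cap\{|\Phi-P|\le\delta\})\asymp\delta^{2\lambda(\theta)}. \tag{4}$$
The same formula is immediate in Case (I).

By (1) and Pinsker's inequality, $n\ell_n\ge cn|\Phi-P|^2-C$ everywhere. Near $F$, we also have $n\ell_n\le C(1+n|\Phi-P|^2)$. Summing (4) over shells gives
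$$\mu(O)\asymp n^{\lambda-\lambda(\theta)},\qquad \mu(|\Phi-P|>t/\sqrt n)\le Ce^{-ct^2}. \tag{5}$$

### A.3. Upper bound

Suppose $\lambda^*<\infty$ and fix $\eta>0$. We prove that every invariant $f$ satisfies the weak Poincaré inequality (cf. [17])
$$\operatorname{Var}_\pi f\le C_\eta\,n^{2+\lambda^*-\lambda}\mathcal E(f)+4\eta\|f\|_\infty^2. \tag{6}$$

**Boxes.** Cover $F$ by a finite invariant family of charts. Put $L=\lfloor\frac12\log_2n\rfloor-L_0$. In each chart, for integers $m_l\ge0$ with $\sum_{l\in I}m_l=L$, define the box
$$\mathcal B_m=\{|q|\le\varepsilon2^{-L},\ |\xi_l|\le\varepsilon2^{-m_l}\ (l\in I)\}.$$
The box with $m_l=L$ is called the $l$-th *corner*, and its *level* is $\lambda_l=(p+e_l)/2$. In Case (I), regard $F$ as a single sheet. Each chart then has a single box, which is a corner of level $\lambda$.

By (3), the boxes cover $\{|\Phi-P|\le c2^{-L}\}$. By (5), we can fix $L_0$ so that they cover all but $\eta/2$ of $\mu$. On each box $n\ell_n$ is bounded. Hence $\mu$ is comparable there to a product measure, and
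$$\mu(\mathcal B_m)\asymp n^{\lambda-p/2}\,2^{-\sum e_lm_l}. \tag{7}$$

The factors of this product are uniform measures on balls and measures $s^{\gamma-1}ds$ on intervals $[0,t]$ with $t\le1$. The former satisfy the usual Poincaré inequality. For the latter, if $h(t)=0$, then $\gamma\int h^2s^{\gamma-1}=-2\int hh's^\gamma$. So
$$\int_0^th^2s^{\gamma-1}ds\le\frac4{\gamma^2}\int_0^t(sh')^2s^{\gamma-1}ds. \tag{8}$$

Poincaré inequalities tensorize and survive bounded changes of density. Write $g_{\mathcal B}$ for the $\mu$-mean of $g$ on $\mathcal B$. Lemma A.1 now gives, for all boxes,
$$\int_{\mathcal B}(g-g_{\mathcal B})^2d\mu\le CJ,\qquad |g_{\mathcal B}-g_{\mathcal B'}|^2\le\frac{CJ}{\mu(\mathcal B\cap\mathcal B')}. \tag{9}$$

**Links.** We link corners of level at most $\lambda^*$ in three ways.

1. Two corners $l,l'$ of the same chart are joined by the boxes with $m_l=L-j$ and $m_{l'}=j$. Consecutive boxes overlap in a fixed fraction of their mass. By (7), their masses are comparable to a geometric sequence with ratio different from one. Summing the differences in (9) shows that the two corner means differ by at most $C(Jn^{\lambda^*-\lambda})^{1/2}$.
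2. Suppose two charts share a point of $F_l$. In a smaller chart centered at that point, the set $\{|q|,|\xi_l|\le c2^{-L}\}$ lies in both $l$-th corners. Its mass is at least $cn^{\lambda-\lambda_l}$, so (9) gives the same bound.
3. Corners related by a relabeling have equal means, because $g$ is invariant.

All corners of level $\lambda$ are connected by these links. Otherwise, the charts would split $\{\lambda(\theta)\le\lambda^*\}$ into two disjoint invariant relatively open sets, each containing a minimizer. The number of corners is bounded, so the means on all corners of level $\lambda$ agree within $C(Jn^{\lambda^*-\lambda})^{1/2}$.

By (7), we can fix $L_1$ so that, for large $n$, the boxes more than $L_1$ steps from every corner of level $\lambda$ in their chart have total mass at most $\eta/2$. Here a step moves one unit between two components of $m$. The remaining boxes are bounded in number, have mass at least $c$, and are tied to such a corner by (9). Hence
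$$\operatorname{Var}_\mu g\le Cn^{\lambda^*-\lambda}J+4\eta\|f\|_\infty^2.$$
Since $\operatorname{Var}_\pi f=J/n+\operatorname{Var}_\mu g$, Lemma A.1 proves (6).

**Mixing.** Let $f_t$ be the density of $\pi_0K^t$ with respect to $\pi$. Then $0\le f_t\le\Lambda$ and $\operatorname{Var}f_0\le\Lambda$. Take $\eta=1/(32\Lambda^2)$. By (2) and (6), as long as $\operatorname{Var}f_t>1/4$, each update decreases it by at least $cn^{-(2+\lambda^*-\lambda)}$. Once $\operatorname{Var}f_t\le1/4$, the total variation distance is at most $1/4$. This proves the upper bound.

### A.4. Lower bounds

Suppose that $f$ is invariant, $0\le f\le1$, and $\pi(f=0),\pi(f=1)\ge c_0$. Replacing $f$ by $1-f$ if necessary, assume $\pi(f\ge1/2)\ge1/2$. Start the chain from $\pi(\cdot\mid f=0)$. By (2), the probability that $f\ge1/2$ at time $t$ is at most $8t\mathcal E(f)/c_0$. Therefore
$$\tau_n(\Lambda)\ge c/\mathcal E(f)\qquad\text{for }\Lambda\ge1/c_0. \tag{10}$$

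Let $T_{ijk}(z)$ be the fraction of tokens with word $i$, document $j$ and topic $k$. Its conditional mean is $P_{n,ij}\Psi_{ijk}/\Phi_{ij}$. By Hoeffding's inequality and (5), for each fixed $\delta>0$,
$$\mathbb P(|T(z)-\Psi(\theta)|>\delta)\le e^{-cn}. \tag{11}$$
We take $f=h(T)$, where $h$ is an invariant Lipschitz function with values in $[0,1]$. One update changes $f$ by at most $C/n$.

**The case $\lambda^*=\lambda$.** Write $P=\sum_{k\le H_0}x_ky_k^\top$ with positive vectors. For small $s$, replacing $x_1$ by $x_1-sx_2$ and $y_2$ by $y_2+sy_1$ preserves $P$ and changes $\Psi$. Pad these factorizations with copies of topic 1 of weight zero. In Case (II) the resulting points lie on all three sheets, so in both cases they are minimizers.

Thus there are two minimizers whose images under $\Psi$ are not relabelings of each other. Choose $h=0$ near one image and $h=1$ near the other. By (5) and (11), inequality (10) applies. Since $\mathcal E(f)\le C/n^2$, we obtain $\tau_n(\Lambda)\ge cn^2$.

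**The case $\lambda^*>\lambda$.** The set $F'=\{\theta\in F:\lambda(\theta)<\lambda^*\}$ is a union of sheets. By the definition of $\lambda^*$, it splits into disjoint invariant compact sets $F'_a,F'_b$, each containing a minimizer.

We claim that $\Psi(F'_a)$ and $\Psi(F'_b)$ are disjoint. Two points with the same $\Psi$ differ only in topics of weight zero. In Case (I), or if $F'$ includes the sheet $F_3$, the segment between them lies in $F'$. Otherwise, let $k$ be the empty topic. Membership in $F_1$ means that $a_k$ lies in the column space of $P$, and membership in $F_2$ means that $d_k$ lies in its row space. Two such points of the same sheet are joined by a segment in that sheet. A point of $F_1$ and a point of $F_2$ are joined through the point that takes $a_k$ from the first and $d_k$ from the second. This proves the claim.

Choose $h=0$ near $\Psi(F'_a)$ and $h=1$ near $\Psi(F'_b)$. Again (10) applies. An update can change $f$ only if $T$ is at a fixed positive distance from $\Psi(F')$. By (5) and (11), this has probability at most $Cn^{\lambda-\lambda^*}$ if $\lambda^*<\infty$, and at most $e^{-cn}$ if $\lambda^*=\infty$. Hence $\mathcal E(f)\le Cn^{-2+\lambda-\lambda^*}$ or $\mathcal E(f)\le e^{-cn}$, respectively. By (10), the Main Theorem is proved. ∎

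## Appendix B. Proof of Theorem 4.1

Here we use the parameter $(\rho,A,B)\in\Delta_N\times\Delta_M^2\times\Delta_2^N$. It is equivalent to $\theta$ in the interior and near $F$. Lemma A.1 still holds, since $\Psi_{ijk}=\rho_ja_{ik}b_{kj}$. Write $b_j=b_{1j}$ and $\ell=\mathrm{KL}(P\|\Phi)$.

Let $m$ be the word marginal of $P$. Centering gives
$$P_{ij}=m_i\rho^0_j(1+u_iv_j),\qquad \sum_im_iu_i=\sum_j\rho^0_jv_j=0,$$
where $m_iu_i=a^0_{i1}-a^0_{i2}$ and $v_j=b^0_j-\rho^0\cdot b^0$. Almost every truth satisfies the following condition.

**(G)** No nonempty proper partial sum of $(m_iu_i)$ or of $(\rho^0_jv_j)$ is zero.

On $F$, the two topics are points of a segment that enclose all the documents. So $F$ modulo labels is a rectangle, and the Main Theorem gives the lower bound.

If $M=N=2$, condition (G) is automatic. So is the conclusion of Lemma A.2: the table and the positions of the two topics are coordinates, and each position is subject to at most one active constraint. It remains to prove the upper bound.

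### B.1. Stationary points

Call a parameter with $\Phi>0$ *stationary* if no feasible direction decreases $\ell$ to first order.

**Lemma B.1.** *At a stationary point outside $F$, we have $\rho=\rho^0$, $\Phi=m\rho^\top$, $u\cdot a_1=u\cdot a_2=0$ and $\sum_j\rho_jv_jb_j=0$. Moreover, $a_1=a_2$ or $b$ is constant.*

*Proof.* Stationarity in $\rho$ gives $\rho=\rho^0$. Put $Q=AB$ and $S_{ij}=P_{ij}/Q_{ij}-\rho_j$. The other conditions say that $A^\top S\le0$ and $SB^\top\le0$, with equality at the positive entries of $B$ and $A$, respectively.

Suppose $(A^\top S)_{1j}<0$. Then $b_{2j}=1$, so $a_2$ is a column of $Q$ and is positive. Hence the second column of $SB^\top$ vanishes, which contradicts $(A^\top SB^\top)_{12}<0$. By symmetry, $A^\top S=0$. If $(SB^\top)_{i1}<0$, then $a_{i1}=0<a_{i2}$, which gives the contradiction $(A^\top SB^\top)_{21}<0$. Thus $SB^\top=0$ as well.

It follows that $\sum_jS_{ij}Q_{ij}=0$, that is, $Q\rho=m$. Therefore
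$$Q_{ij}=m_i(1+x_iy_j),\qquad x_i=(a_{i1}-a_{i2})/m_i,\qquad y_j=b_j-\rho\cdot b.$$
If $x=0$ or $y=0$, then $S_{ij}=\rho_ju_iv_j$ and all assertions follow.

Otherwise, put $\omega_{ij}=m_i\rho_j/(1+x_iy_j)>0$. The equations $A^\top S=0$ and $SB^\top=0$ give
$$v_j\sum_i\omega_{ij}x_iu_i=y_j\sum_i\omega_{ij}x_i^2,\qquad u_i\sum_j\omega_{ij}y_jv_j=x_i\sum_j\omega_{ij}y_j^2. \tag{12}$$
The function $t\mapsto\sum_im_ix_i(u_iv_j-x_it)/(1+x_it)$ is strictly decreasing where its denominators are positive. It vanishes at $y_j$ and equals $v_j\sum_im_ix_iu_i$ at zero. Since $y\ne0$, the last sum is nonzero. After changing the signs of both $x$ and $y$ if necessary, all $y_j/v_j$ are therefore positive. By (12), so are all $u_i/x_i$.

Now (12) says that each $y_j/v_j$ is an average of the $u_i/x_i$ with positive weights, and conversely. Considering the largest ratio shows that all are equal. Hence $xy^\top=uv^\top$, and the point lies in $F$. ∎

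### B.2. Away from the optimal set

**Lemma B.2.** *Every $\theta^*\notin F$ has a neighborhood $O$ such that, for all $f$,*
$$\int_Og^2d\mu\le\frac Cn(J+\mathbb Eg^2). \tag{13}$$

*Proof.* We use a vector-field form of the Lyapunov method at low temperature (cf. [14]). Let $\chi$ be a smooth cutoff equal to one near $\theta^*$, and let $\operatorname{div}$ denote divergence with respect to $\varphi$. Suppose that, at interior points of $\operatorname{supp}\chi$, there are a smooth field $Y$ and a function $G\ge0$, possibly depending on $n$, such that $|Ys|\le Cs$ for every entry $s$, $|\operatorname{div}Y|\le C$, and
$$-Y\ell_n\ge cG,\qquad \|Y\|^2+(Y\chi)^2\le CG,\qquad \operatorname{div}Y\ge c-CG. \tag{14}$$

For $h=\chi g$, integration by parts gives
$$\int h^2(\operatorname{div}Y-nY\ell_n)\,d\mu=-2\int h\,Yh\,d\mu.$$
There is no boundary term: a cutoff in the variables $(\log s)/L$ has $Y$-derivative $O(1/L)$, and we may let $L\to\infty$. For large $n$, the left side is at least $\int h^2(c+cnG/2)\,d\mu$. By Lemma A.1, the right side is at most
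$$\frac{cn}2\int Gh^2d\mu+\frac Cn(J+\mathbb Eg^2).$$
This proves (13). The bound on $Y\chi$ may fail on a compact set where (13) is already known, because that only adds a constant times the integral of $g^2$ over that set.

We now construct $Y$. Below, $o(1)$ denotes a quantity that is small when the neighborhood is small and $n$ is large.

*(a) Some $\Phi_{ij}(\theta^*)$ is zero.* On each simplex factor put $Ys=s(\mathbf 1\{s(\theta^*)=0\}-\sigma)$, where $\sigma=o(1)$ is the sum of the entries of that factor that vanish at $\theta^*$. For this $(i,j)$, each $\Psi_{ijk}$ contains a vanishing entry, so $Y\log\Phi_{ij}\ge1-o(1)$. For the other cells, the derivative is at least $-o(1)$. Thus (14) holds with $G=1$.

*(b) $\Phi(\theta^*)>0$ and $\theta^*$ is not stationary.* In some simplex factor, with position $s$, the derivative of $\ell$ toward some vertex $\mathbf e_i$ is negative. Take $Y=s_i(\mathbf e_i-s)$ and $G=s_i$. Then $\operatorname{div}Y=\gamma-O(s_i)$, where $\gamma>0$ is the Dirichlet parameter of that factor. So (14) holds.

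*(c) $\theta^*$ is stationary and both topics are used.* We find a curve through $\theta^*$, inside its face, on which $\Phi$ is constant.

If $a_1=a_2=m$, then (G) and Lemma B.1 give some $b_j\in(0,1)$, and we vary it. The derivative of $\ell$ in a direction $\dot a_1$ equals $-(u\cdot\dot a_1)\sum_j\rho_jv_jb_j$. For suitable $\dot a_1$, it changes at a nonzero rate along the curve.

If $b$ is a constant $w\in(0,1)$, put $s_i=wa_{i1}/m_i\in[0,1]$. Since $\sum m_iu_is_i=0$, condition (G) gives some $s_i\in(0,1)$. Vary it, keeping
$$b\equiv w=\sum m_is_i,\qquad a_{i1}=m_is_i/w,\qquad a_{i2}=m_i(1-s_i)/(1-w).$$
The derivative of $\ell$ in the direction $\dot b=v$ equals $-u\cdot(a_1-a_2)\sum\rho_jv_j^2$. It also changes at a nonzero rate.

In both situations, the Hessian of $\ell$ on the face has an isotropic vector outside its kernel. Hence there is a constant field $X$, parallel to the face, with $X^2\ell(\theta^*)<0$. Put $\sigma=-X\ell_n$, $Y=\sigma X$ and $G=\sigma^2$. Then $-Y\ell_n=G$ and $\operatorname{div}Y=-X^2\ell_n+o(1)\ge c$. So (14) holds.

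*(d) $\theta^*$ is stationary and, say, $b=0$.* Then $a_2=m$ and $u\cdot a_1=0$ at $\theta^*$. By (G), $u$ takes both signs on the support of $a_1(\theta^*)$. Choose a vector $\zeta$ on that support with $\sum\zeta_i=0$ and $u\cdot\zeta=1$. Define $X$ by $\dot a_1=\zeta$ and $\dot b_j=v_jb_j$. Put $\epsilon=\sum_jb_j$ and $t=u\cdot a_1$, so that $Xt=1$. Every token has topic 1 with probability $O(\epsilon)$, hence $\|X\|^2\le C\epsilon$.

Write $\ell_n=\ell_n|_{b=0}+\sum_jb_jh_j$ with smooth $h_j$. The first term does not depend on $a_1$. At $b=0$, $a_2=m$ and $\rho=\rho^0$, the limit of $h_j$ is $-\rho_jv_jt$. Therefore
$$-X^2\ell_n=-\sum_jb_j(v_j^2h_j+2v_jXh_j+X^2h_j)=\sum_jb_j(2\rho_jv_j^2+o(1))\ge c\epsilon.$$
Put $\sigma=-X\ell_n/\epsilon$. Both $\sigma$ and $X\sigma$ are bounded, and $X\sigma\ge c-C|\sigma|$. Take
$$Y=(\sigma+\Gamma t\sigma^2)X,\qquad G=\epsilon\sigma^2.$$
Then $-Y\ell_n=G(1+\Gamma t\sigma)$ and
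$$\operatorname{div}Y\ge c-C|\sigma|+\Gamma\sigma^2-C\Gamma|t|.$$
Choose the constant $\Gamma$ large, and then the neighborhood small. This gives (14), except for the bound on $Y\chi$.

Take $\chi=\chi_1(t)\chi_2(a_1-t\zeta,a_2,\rho,b)$, with $\chi_1=1$ near zero. Then $X\chi=\chi_1'\chi_2+O(\epsilon)$, so the bound holds outside the support of $\chi_1'\chi_2$. On that support $t\ne0$. By Lemma B.1 it contains no stationary point, so (13) is known there from (b). ∎

### B.3. Near the optimal set

Let $U=\{|q|<\delta_0\}$ be a small neighborhood of $F$. Cover its complement by finitely many sets from Lemma B.2. For large $n$, we obtain
$$\mathbb Eg^2\le2\int_Ug^2d\mu+CJ/n. \tag{15}$$

On $U$, the function $\ell_n$ depends only on $q$ and is uniformly strongly convex in it. A density $e^{-V}$ on a convex set with $\nabla^2V\succeq aI$ has Poincaré constant at most $1/a$ [5]. Thus, on each chart $\{|q|<\delta_0\}\times\mathcal V$, the measure $\mu$ is comparable to a product whose $q$-factor has Poincaré constant at most $C/n$.

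Finitely many such charts cover $U$. They have mass at least $c$, as do their overlaps that meet $F$. Since $F$ is connected modulo labels, the argument of (9) gives $\int_U(g-g_U)^2d\mu\le CJ$ for invariant $f$. Applying (15) to $f-g_U$ yields
$$\operatorname{Var}_\pi f\le Cn^2\mathcal E(f). \tag{16}$$

Next, let $1/n\le\delta\le1$. Replace each boundary coordinate of $\mathcal V$ by its square root, and cut $\mathcal V$ into cubes with side of order $\sqrt\delta$; we may take $\mathcal V$ to be a product of intervals. The weight on each resulting interval is either comparable to a constant or covered by (8). So each cell, including its $q$-factor, has Poincaré constant at most $C\delta$. Its mass is at least $c\delta^\kappa$ for a constant $\kappa$. Summing over the cells gives
$$\int_Ug^2d\mu\le C\delta J+C\delta^{-\kappa}(\mathbb E|g|)^2.$$
With (15) and $\mathbb Ef^2=J/n+\mathbb Eg^2$, this becomes a Nash-type inequality (cf. [6]):
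$$\mathbb Ef^2\le C_1\delta n^2\mathcal E(f)+C_1\delta^{-\kappa}(\mathbb E|f|)^2. \tag{17}$$

Let $f_t$ be the density at time $t$ from any invariant initial distribution. Integrating over parameters whose entries are bounded below shows that $\min\pi\ge e^{-Cn}$. Hence $\mathbb Ef_0^2\le e^{Cn}$. By (2) and (17), whenever $\mathbb Ef_t^2\ge2C_1\delta^{-\kappa}$, one update multiplies it by at most $1-1/(2C_1\delta n^2)$.

With $\delta=1/n$, it reaches $2C_1n^\kappa$ after $O(n^2)$ updates. Now double $\delta$ repeatedly. Each stage takes $O(\delta n^2)$ updates, so $\mathbb Ef_t^2\le C$ after $O(n^2)$ updates in total. By (16), another $O(n^2)$ updates give $\operatorname{Var}f_t\le1/4$. This proves Theorem 4.1. ∎

## Appendix C. Proof of Theorem 4.2

Let $\mathcal P$ be the polygon in which the column space of $P$ meets $\Delta_M$. The normalized columns of $P$ span a polygon $\mathcal K$ in its interior. Topics in $\mathcal P$ give a factorization exactly when their convex hull contains $\mathcal K$.

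Parametrize $\partial\mathcal P$ counterclockwise by $\mathbb R/\mathbb Z$. From the point $t$, draw the chord that touches $\mathcal K$ and has $\mathcal K$ on its left. Let $\psi(t)\in(t,t+1)$ be its other end. This is the tangent map of [1]. It is continuous and increasing, and $\psi(t+1)=\psi(t)+1$.

**Lemma C.1.** *If $\psi^H(t)\ge t+1$ for all $t$, then the optimal $H$-topic parameters with all topics in $\mathcal P$ form a connected set modulo labels.*

*Proof.* Pushing the topics radially away from an interior point of $\mathcal K$ only enlarges their hull. So we may move them to $\partial\mathcal P$. Boundary points enclose $\mathcal K$ exactly when each cyclically consecutive pair $t<t'$ satisfies $t'\le\psi(t)$. Up to labels, these configurations are represented by
$$\mathcal T=\{t\in\mathbb R^H: t_{k+1}\le\psi(t_k)\ (k<H),\ \ t_1+1\le\psi(t_H)\}.$$
No ordering is needed here, because every gap is crossed by some step of the chain and $\psi$ is increasing.

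Within $\mathcal T$, we can raise $t_2,\dots,t_H$ in turn until $t_k=\psi^{k-1}(t_1)$. By hypothesis, such a tuple lies in $\mathcal T$ for every $t_1$. Hence $\mathcal T$ is connected.

For fixed $A$, the matrix $\mathrm{diag}(w)D^\top$ ranges over a convex set, and it determines $(w,D)$ except for the free columns of empty topics. So the projection onto $A$ has connected fibers. A continuous surjection of compact Hausdorff spaces with connected fibers and connected image has a connected domain. ∎

**Fast truths.** Fix $A_0$ and let the columns of $B_0$ approach the barycenter. Then $\mathcal K$ shrinks to an interior point, and $\psi$ converges uniformly to the antipodal map through that point. The square of this map is $t+1$. So eventually $\psi^3(t)>t+1$ for all $t$. By Lemma C.1, fast truths have positive measure.

**Slow truths.** Disconnected sets of factorizations were found in [16]; we give a direct construction. Let $W^*$ be the $3\times3$ matrix with zero diagonal and other entries $1/2$. Let $E^*$ be $I_3$ followed by zero rows, and let $B^*$ be any stochastic matrix whose first three columns form $I_3$.

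The pair $(E^*W^*,B^*)$ is isolated among the factorizations of its product. Indeed, in a nearby factorization, every topic $l\ne k$ gives positive probability to word $k$, which is absent from document $k$. So the first three columns of $B$ form $I_3$. This determines $A$, and then $B$.

The pair $(E^*,W^*B^*)$ is another factorization, and is not a relabeling of the first. By compactness, the factorizations of any nearby product lie in two disjoint invariant open sets, one containing each pair. If $E,W,B_0$ are positive stochastic matrices near $E^*,W^*,B^*$, then $(EW,B_0)$ and $(E,WB_0)$ lie in different sets. Thus $(EW,B_0)$ is slow. Since $W$ is invertible, these truths contain an open set.

**The table.** The first row is Case (I) of the Main Theorem. Now let $H=4$. The true factorization gives a nondecreasing sequence with $s_{k+3}=s_k+1$ and $s_{k+1}\le\psi(s_k)$. For $t\in[s_k,s_{k+1}]$,
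$$\psi^4(t)\ge s_{k+4}=s_{k+1}+1\ge t+1.$$
By Lemma C.1, $F_1$ is connected modulo labels. The same argument applied to $P^\top$ shows that $F_2$ is too.

If $N\alpha>d$, the minimizers form one of these two sheets, so $\lambda^*=\lambda$.

If $N\alpha<d$, the minimizers form $F_3$. This sheet consists of the three-topic factorizations together with an arbitrary empty topic. It is connected modulo labels exactly when the truth is fast. Each of its components meets both $F_1$ and $F_2$, since the empty topic can be made a copy of another. For a slow truth, the components are therefore first joined at level $(p+d)/2$. This gives $\lambda^*-\lambda=(d-N\alpha)/2$, and the Main Theorem completes the proof. ∎
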